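\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Constant-Factor Approximation Algorithm for Offline Stacking and Circle Graph Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items with known arrival and departure times are to be stored in stacks of capacity $h$, and no item may block an item that leaves before it. The goal is to use few stacks. We give a deterministic polynomial time offline algorithm that is within an absolute constant factor of the optimum on every instance and for every capacity, bounded or unbounded. The guaranteed factor tends to $14$ as the optimum grows. To the best of our knowledge, all earlier guarantees that are independent of $h$ are at least logarithmic. For unbounded capacity, the problem is that of coloring a circle graph. We thus obtain a constant-factor approximation algorithm for that problem, and we show that a circle graph with fractional chromatic number $\chi_f$ can be colored with $13\chi_f+o(\chi_f)$ colors. We also prove that offline stacking is NP-hard for every fixed $h\geq 2$. The cases $2\leq h\leq 5$ were stated as open by Olsen and Gross.
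\end{abstract}

\section{Introduction}

Containers in a terminal, steel plates in a warehouse, and trains on dead-end tracks are all kept in LIFO stacks. Each item needs a stack when it arrives, and it should be on top of that stack when it leaves. The stacking problem asks for such an assignment with as few stacks as possible.

We work under the following assumptions: 1) The arrival time $x_a$ and the departure time $y_a$ of every item $a$ are known in advance, so the problem is {\em offline}. 2) The times are distinct but otherwise arbitrary, and they need not come from a probability distribution. 3) Items are never relocated. 4) A stack holds at most $h$ items at a time, where $h$ is part of the input and may be $\infty$.

\subsection{Contribution}\label{sec:contribution}

Let $\chi_h$ be the optimal number of stacks, and let $\omega'$ be the largest number of items present at the same time. Olsen and Gross~\cite{OG} give an algorithm that uses at most $\omega'/h+c$ stacks, where $c$ is the least number of nested chains into which the storage intervals can be partitioned. They show that this is asymptotically optimal for independent random intervals with a bounded density when $h=o(\sqrt n)$, where $n$ is the number of items. In the worst case, however, $c$ says little about the optimum: $n$ disjoint intervals have $c=n$ and $\chi_h=1$.

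We replace $c$ by a constant multiple of a {\em lower} bound on the optimum. This lower bound is the fractional chromatic number $\chi_f$ of the overlap graph of the intervals, defined in Section~\ref{sec:preliminaries}. It satisfies $\chi_f\leq\chi_h$ for every $h$. Throughout the paper, logarithms are to base $2$, constants hidden by the big O notation are absolute, and $\omega'/\infty=0$.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time offline algorithm that, for every instance and every capacity $h\in\{1,2,\ldots\}\cup\{\infty\}$, produces a solution with $\chi'_h$ stacks, where
\begin{equation}\label{eq:main}
\chi'_h\leq\frac{\omega'}{h}+13\chi_f+O\left(\chi_f^{2/3}\log^4(2\chi_f)\right)\enspace .
\end{equation}
In particular, $\chi'_h/\chi_h$ is bounded by an absolute constant, and
\begin{equation}\label{eq:ratio}
\frac{\chi'_h}{\chi_h}\leq 14+O\left(\chi_h^{-1/3}\log^4(2\chi_h)\right)\enspace .
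\end{equation}
\end{theorem}

Overlap graphs of intervals are the same as {\em circle graphs}, the intersection graphs of chords of a circle. An interval representation of a circle graph can be found in polynomial time~\cite{Spinrad}, so the case $h=\infty$ gives the following.

\begin{corollary}\label{cor:circle}
Minimum coloring of circle graphs has a polynomial time constant-factor approximation algorithm. The chromatic number of a circle graph is $O(\chi_f)$, and it is at most $(13+o(1))\chi_f$ as $\chi_f\rightarrow\infty$.
\end{corollary}

The corollary would be false with the clique number in place of $\chi_f$~\cite{Kostochka}. Our second theorem has a short proof. It shows that exact solutions are hard to find as soon as two items fit in a stack.

\begin{theorem}\label{thm:hard}
For every fixed integer $h\geq 2$, it is NP-complete to decide, given an instance and an integer $k$, whether $\chi_h\leq k$.
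\end{theorem}

\subsection{Related Work}\label{sec:related}

The link between stacks and circle graphs goes back to Even and Itai~\cite{EvenItai}, and Avriel et al.~\cite{Avriel} apply it to container ships. Garey et al.~\cite{GJMP} prove that coloring is NP-hard for circle graphs and for circular-arc graphs. Offline stacking is NP-hard for each fixed $h\geq 6$~\cite{Cornelsen,Jansen}, and it is polynomial when both $h$ and the number of stacks are fixed~\cite{Tierney}. The range $2\leq h\leq 5$ is listed as open in~\cite{OG} and again by Olsen~\cite{Olsen26}.

Let $\omega$ denote the clique number of a circle graph. Unger~\cite{Unger} announced a $2$-approximation based on a coloring with $2\omega$ colors, but examples of Kostochka~\cite{Kostochka} and Ageev~\cite{Ageev} show that such a coloring need not exist. \v{C}ern\'y~\cite{Cerny} obtains the ratio $O(\log n)$. Davies and McCarty~\cite{DM} color circle graphs with $O(\omega^2)$ colors, and Davies~\cite{Davies} improves this to $O(\omega\log\omega)$. The resulting ratio $O(\log\omega)$ is the best one that we know of. It cannot be improved by comparing with $\omega$ alone, since Kostochka's graphs need $\Omega(\omega\log\omega)$ colors. For bounded capacity, the ratio $h$ is obtained by never stacking at all. Tanaka and Matsui~\cite{TM} give a linear program of polynomial size for $\chi_f$, and they find $\chi_f$ to be very close to the chromatic number on the instances that they generate.

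The algorithm of Olsen and Gross~\cite{OG} is online, whereas ours is not. This is unavoidable for a guarantee that covers all capacities, because Demange et al.~\cite{Demange} rule out a constant competitive ratio for $h=\infty$. Demange and Olsen~\cite{DO} give online bounds that are logarithmic in the ratio between the longest and the shortest interval.

We use several earlier ideas. Grouping intervals by a binary tree of splitting points underlies the logarithmic ratio in~\cite{Cerny}. The recursion with pillars and segments of bounded degree is due to Davies and McCarty~\cite{DM}, and the counting argument in Lemma~\ref{lem:pillars} adapts one of Davies~\cite{Davies}. Lemma~\ref{lem:capacity} is the splitting step of~\cite{OG}, applied to forests. The main new ingredients are Lemma~\ref{lem:tree}, where a fractional coloring chooses the splitting points, and the rounding in Lemma~\ref{lem:round}. The latter is related to the rounding of assignments with side constraints by Arora et al.~\cite{AFK}, but our error does not depend on the number of items.

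\subsection{Outline of the Paper}

Section~\ref{sec:preliminaries} contains the terminology and the standard tools that we need. The algorithm is described in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:analysis}, which ends with the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:hard} is proved in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Stacking as a Coloring Problem}\label{sec:coloring}

We identify an item $a$ with the interval $[x_a,y_a]$. Two items {\em overlap} if they intersect and neither contains the other. A coloring of the items is {\em proper} if overlapping items have different colors. We use the formulation from~\cite{OG}, in which the colors are the stacks.

\begin{definition}\label{def:problem}
The $h$-OVERLAP-COLORING problem:
\begin{itemize}
\item Instance: A set $\mathcal I$ of $n\geq 1$ intervals with $2n$ distinct endpoints.
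\item Solution: A proper coloring in which no point lies in more than $h$ intervals of one color. The number of colors is to be minimized.
\end{itemize}
\end{definition}

Clearly, $\chi_h\geq\omega'/h$ and $\chi_h\geq\chi_\infty$. A {\em chain} is a set of items that is totally ordered by containment. A {\em page} is a set of items no two of which overlap. The items of a page that contain a given point form a chain.

A proper coloring defines a forest, in which the {\em parent} of an item is the smallest other item of the same color that contains it. The children of an item are pairwise disjoint, and so are the roots of any one color.

An item is {\em inside} an open interval $S$ if both of its endpoints are in $S$. A set of items {\em touches} a set of numbers $J$ if one of the items has an endpoint in $J$. If $a$ is inside $S$ and $b$ overlaps $a$, then $b$ touches $S$.

\subsection{Fractional Colorings and Rounding}\label{sec:fractional}

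A {\em fractional coloring} gives each page $P$ a weight $w_P\geq 0$ such that the pages containing any given item have total weight exactly $1$. The least possible total weight of all pages is $\chi_f$. We have $1\leq\chi_f\leq\chi_\infty$, and at most $\chi_f$ items can overlap pairwise. We use three standard facts.

\begin{itemize}
\item[(F1)] An optimal fractional coloring with polynomially many pages of positive weight can be computed in polynomial time. This follows from the ellipsoid method~\cite{GLS}, since a page of maximum weight for given item weights can be found by dynamic programming~\cite{Gavril,TM}.
\item[(F2)] A feasible flow in a network with integral supplies, demands, and lower and upper bounds is a convex combination of polynomially many feasible integral flows. Such a combination can be computed in polynomial time~\cite{GLS}.
\item[(F3)] Let $X$ be a sum of $m$ independent random variables, each of which is always within distance $D$ of some constant. Hoeffding's inequality~\cite{Hoeffding} states that
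$$\Pr\left(X>E(X)+\lambda\right)\leq\exp\left(-\frac{\lambda^2}{2mD^2}\right)\enspace .$$
Suppose that polynomially many such sums depend on the same $m$ independent choices, each from an explicit list, and that their bounds add up to at most $3/4$. Then the method of conditional expectations~\cite{Raghavan} finds, in deterministic polynomial time, an outcome in which none of the deviations occurs.
\end{itemize}

\section{The Algorithm}\label{sec:algorithm}

The algorithm first computes a fractional coloring, then turns it into a proper coloring, and finally enforces the capacity. It is listed in Fig.~\ref{fig:alg}. We put
\begin{equation}\label{eq:parameters}
k=\max\{\lceil\chi_f\rceil,k_0\}\enspace ,\qquad K=6k+\lfloor c_0k^{2/3}\log^4k\rfloor\enspace .
\end{equation}
The absolute constant $c_0$ is fixed after Lemma~\ref{lem:tree}. The absolute constant $k_0\geq 20\cdot113^2$ is chosen such that $K\leq 7k$ for all $k\geq k_0$.

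The proper coloring is built in recursive {\em phases}. A phase works on an open interval $S$. It chooses some points of $S$, called {\em pillars}, that are not endpoints of items. The pillars divide $S$ into open intervals called {\em segments}. The phase colors the items inside $S$ that contain a pillar. Every other item inside $S$ is inside a segment and is left to the recursion.

For two segments of a phase, the items with one endpoint in each of them form a {\em cell}. The two segments are {\em joined} if the cell is nonempty. The nonempty color classes within a cell are called {\em pieces}. The items of a cell have a common point, so every piece is a chain. We call the coloring of a phase {\em aligned} if no cell has consecutive items $a\supset a'$ in one piece and consecutive items $b\supset b'$ in another piece such that
\begin{equation}\label{eq:aligned}
x_b<x_{a'}<x_{b'}\qquad\mbox{and}\qquad y_{a'}<y_b<y_a\enspace .
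\end{equation}

\begin{figure}[ht]
\begin{tabbing}
xx\=xxxxxxxx\=\kill
\textbf{Algorithm Stack($\mathcal I$, $h$)}:\\
\> Step 1:\> Compute an optimal fractional coloring $w$.\\
\> Step 2:\> Call Phase($S$) for an open interval $S$ containing all items.\\
\> Step 3:\> Split the colors into stacks of capacity $h$ (Lemma~\ref{lem:capacity}).\\[2mm]
\textbf{Phase($S$)}:\\
\> Step A:\> If no item is inside $S$, return.\\
\> Step B:\> Place at most $k^6$ pillars in $S$ (Lemma~\ref{lem:pillars}). Let $F$ be the set of\\
\>\> items inside $S$ that contain a pillar.\\
\> Step C:\> Pick $K$ colors in $\{1,\ldots,2K+k+1\}$ that no item touching $S$\\
\>\> has received. Color $F$ properly with these colors (Lemma~\ref{lem:tree}).\\
\> Step D:\> Make the coloring of $F$ aligned (Lemma~\ref{lem:align}).\\
\> Step E:\> Call Phase($S'$) for every segment $S'$.
\end{tabbing}
\caption{The algorithm. Its steps are specified in the proofs of the lemmas.}
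\label{fig:alg}
\end{figure}

Step C is the core of the algorithm. Its error term grows with the number of pillars, and Steps B and D keep that number polynomial in $k$.

\section{Worst-Case Analysis}\label{sec:analysis}

In this section, $w$ is a fixed fractional coloring of total weight at most $k$, and all pages mentioned are pages of $w$.

\subsection{Rounding Items with a Common Point}

For items with a common point, $w$ gives a fractional partition into chains. We want an actual partition that touches each of many given sets about as often as the fractional one does. A {\em hierarchy of depth $L$} on a finite set of numbers is a sequence of $L$ partitions of the set, each refining the previous one and each having at most $2^L$ {\em blocks} of consecutive numbers.

\begin{lemma}\label{lem:round}
Let $G$ be a set of items with a common point. Let hierarchies of depth $L\geq1$ be given on the left endpoints and on the right endpoints of $G$. For a block $J$, let $f(J)$ be the total weight of the pages $P$ such that $P\cap G$ touches $J$. In polynomial time, we can partition $G$ into chains such that every block $J$ of either hierarchy is touched by at most
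$$f(J)+O(L^3k^{2/3})$$
chains.
\end{lemma}

\begin{proof}
We view the fractional partition as a flow in the plane. We cut the plane into bands that carry little flow, make the flow between the bands integral, and round the bands independently.

\smallskip\noindent{\em The flow.}
Draw each item $a\in G$ as the point $(x_a,-y_a)$. Then $a\supset b$ if and only if $b$ is above and to the right of $a$. For each page $P$ with $P\cap G\neq\emptyset$, connect consecutive points of the chain $P\cap G$ by line segments. Add a ray of slope $1$ arriving at the first point and a ray of slope $1$ leaving the last point. The result is the graph of a strictly increasing function $g_P$ on $\mathbb R$, which we call a {\em curve} of weight $w_P$.

We refer to the line segments and rays as {\em edges} and direct them up and to the right. The flow on an edge is the total weight of the curves that use it. Exactly one unit enters and leaves each item, so every edge carries at most one unit. We perturb the points, keeping their order in both coordinates, such that no three items are collinear, no two items are on a line of slope $1$, and no three edges meet outside the items. The curves through any one point now have total weight at most $2$.

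The {\em class} of an edge from $a$ to $b$ is the pair $(i,i')$, where $i$ is the number of partitions in which $x_a$ and $x_b$ share a block, and $i'$ is the corresponding number for $y_a$ and $y_b$. Rays have class $(0,0)$. There are at most $(L+1)^2$ classes.

\smallskip\noindent{\em The bands.}
Let $t=\lceil k^{1/3}\rceil+1$. For each integer $j\geq1$ such that $jt$ is at most the total weight of the curves, let $q_j(u)$ be the least $v$ for which the curves with $g_P(u)\leq v$ have weight at least $jt$. The function $q_j$ is a minimum of maxima of functions $g_P$, so it is continuous, strictly increasing, and piecewise linear. The curves strictly below $q_j(u)$ have weight less than $jt$. As $t\geq 2$, we have $q_j<q_{j+1}$.

The {\em separator} $\Gamma_j$ is the graph of $q_j+\eta$ for a small $\eta>0$. We choose $\eta$ so small that any curves that are within vertical distance $\eta$ of each other at some $u$ have a common point. This is possible because the curves are piecewise linear and are parallel far to the left and far to the right. We also choose $\eta$ such that the separators avoid the items and the crossings of edges, and such that no corner of a separator is on an edge. For each point $z$ of $\Gamma_j$, the curves strictly below $z$ then have weight at least $jt$, and the curves through or below $z$ have weight at most $jt+2$.

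The separators divide the plane into $m\leq k^{2/3}+1$ {\em bands}. Consider a vertical or horizontal line, meeting $\Gamma_j$ in $z$ and $\Gamma_{j+1}$ in $z'$. A curve that meets the line between these points passes through or below $z'$ but not strictly below $z$. Every curve strictly below $z$ is below $z'$. Hence
\begin{equation}\label{eq:thin}
\mbox{at most $t+2$ units cross a vertical or horizontal line within a band.}
\end{equation}
The same weight bounds give~(\ref{eq:thin}) for the lowest and the highest band.

\smallskip\noindent{\em Integral transfers between the bands.}
Cut the edges into {\em parts} at their crossings with the separators. Each part keeps the class and the flow of its edge. A crossing is {\em final} if the part that follows it ends at an item. The {\em type} of a crossing records the class of the edge, the direction in which the separator is crossed, and whether the crossing is final. There are at most $R=4(L+1)^2$ types.

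Fix a separator and a type. Let $z_1,\ldots,z_r$ be the crossings of this type from left to right. Let $s_i$ be the total flow through $z_1,\ldots,z_i$, with $s_0=0$. We add two directed paths that run along the whole separator and have their own vertices at $z_1,\ldots,z_r$. The {\em collecting rail} belongs to the band that these edges leave, and the {\em distributing rail} belongs to the band that they enter. The part arriving at $z_i$ now ends on the collecting rail, and the part leaving $z_i$ starts on the distributing rail. At $z_i$, we {\em transfer}
$$\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor$$
units from the collecting rail to the distributing rail. After $z_i$, the collecting rail carries $s_i-\lfloor s_i\rfloor$, and the distributing rail carries $1-(s_i-\lfloor s_i\rfloor)$. Before $z_1$, they carry $0$ and $1$. Since the edge at $z_i$ carries $s_i-s_{i-1}$, flow is conserved at both vertices at $z_i$.

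We do this for all separators and types. Each band gets at most $2R$ rails, and it exchanges flow with the other bands only through integral transfers.

\smallskip\noindent{\em Rounding.}
For a band, consider the flows with values in $[0,1]$ on its parts and rails that satisfy three conditions. One unit enters and leaves each item. Flow is conserved on the rails, with the transfers fixed as above. The total flow arriving from infinity at the lower left is between the floor and the ceiling of its present value. This is a network with integral data. By (F2), there is a random integral flow of this kind whose expectation is the present flow. We draw one for each band independently.

Take a vertical or horizontal line that avoids the vertices. The flow crossing it within a band equals the flow arriving from infinity plus the net transfer into the band before the line. Rounding therefore changes it by at most $1$. By~(\ref{eq:thin}), in every outcome,
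\begin{equation}\label{eq:thin2}
\mbox{at most $t+3+2R$ units cross such a line within a band.}
\end{equation}

Together with the transfers, the rounded flows form an integral flow in an acyclic network. We decompose it into paths. Every item is on exactly one path. The paths move up and to the right, so the items on a path form a chain. This is our partition.

\smallskip\noindent{\em Counting the chains that touch a block.}
Let $J$ be a block in the $i$'th partition of the left endpoints. Blocks of right endpoints are handled in the same way with horizontal lines. Choose vertical lines $\ell$ and $\ell'$, with $\ell$ to the left, that avoid the vertices and have exactly the items of $J$ between them. Call a class {\em short} if its first entry is at least $i$, and {\em long} otherwise. An edge is short exactly when it connects two items in the same block of the $i$'th partition. In particular, no short edge crosses $\ell$.

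Let $X$ be the number of items of $J$ that the rounded flow enters along a long part. Each curve that visits $J$ enters it exactly once along a long edge, so $E(X)=f(J)$. Consider a path that visits $J$, and look at its first item in $J$. Either this item is counted by $X$, or it is entered along a short part. Every rail serves a single class, so a path changes class only at items. In the second case, the path therefore crossed $\ell$ in a short class, and hence on a rail. It follows that
\begin{equation}\label{eq:count}
\mbox{at most $X+2Rm$ chains touch $J$.}
\end{equation}

Write $X=\sum_\beta X_\beta$, where $X_\beta$ counts the items in band $\beta$. These variables are independent, and we claim that each has a small range. Let $Y_\beta$ be the flow on the parts that start between $\ell$ and $\ell'$ on those distributing rails of $\beta$ whose type is long and final. For one rail, this flow is a fixed sum of transfers, plus the flow on the rail at $\ell$, minus the flow on the rail at $\ell'$. So $Y_\beta$ is always within $2R$ of a constant.

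A unit counted by $Y_\beta$ enters an item along a long part, so it is counted by $X_\beta$ unless the part crosses $\ell'$. Conversely, a long part that ends in $J$ cannot start at an item of $J$. A unit counted by $X_\beta$ is thus counted by $Y_\beta$ unless its part crosses $\ell$. Now~(\ref{eq:thin2}) gives $|X_\beta-Y_\beta|\leq t+3+2R$. Hence $X_\beta$ is always within $D=t+3+4R$ of a constant.

By (F3), the probability that $X>f(J)+2D\sqrt{mL}$ is at most $e^{-2L}$. There are at most $2L\cdot2^L\leq4^L$ blocks, and $4^Le^{-2L}<3/4$. We can thus find an outcome with no such deviation for any block. By~(\ref{eq:count}), every block $J$ is then touched by at most
$$f(J)+2D\sqrt{mL}+2Rm=f(J)+O(L^3k^{2/3})$$
chains. The construction involves polynomially many lines and crossings, and the perturbation and $\eta$ can be chosen with polynomially many bits. The running time is therefore polynomial.
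\end{proof}

\subsection{Coloring the Items of One Phase}

We now divide the items of a phase into groups with a common point. The groups are the nodes of a binary tree, and a chain will avoid the colors of the chains of its ancestors that touch its node. A node has many ancestors, so the tree must be chosen such that few of their chains touch it.

\begin{lemma}\label{lem:tree}
Let $F$ be a set of items inside $S$, each containing at least one of $p\geq1$ given pillars. In polynomial time, we can color $F$ properly with at most
$$6k+O\left(k^{2/3}\log^4(2p)\right)$$
colors.
\end{lemma}

\begin{proof}
We restrict all pages to $F$ and build a binary tree of open intervals with root $S$. A node that contains no pillar is a leaf. Any other node $I$ is divided into two children at a {\em splitting point} that is not an endpoint of an item. The {\em group} $G_I$ consists of the items of $F$ that are inside $I$ and contain the splitting point. No item of $F$ is inside a leaf, so the groups partition $F$.

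Fix a node $I$ and a page $P$. An item in the group of a proper ancestor of $I$ has at most one endpoint in $I$. List these endpoints, for the items of $P$, from left to right. A {\em break} of $P$ in $I$ is a pair of neighbors in this list that come from different groups. Let $b_P(I)$ be the number of breaks, and let
$$\Phi(I)=\sum_Pw_P\,b_P(I)\enspace .$$
At most $1+b_P(I)$ groups occur in the list. Let $f_A(I)$ be the total weight of the pages $P$ such that $P\cap G_A$ touches $I$. Summing over the proper ancestors $A$ of $I$, we get
\begin{equation}\label{eq:sum}
\sum_Af_A(I)\leq k+\Phi(I)\enspace .
\end{equation}

The key observation is that a split creates at most one new break per page in each child. Indeed, let $a\in P\cap G_I$. No endpoint in the list for $I$ lies in $a$, because its item would have exactly one endpoint in $a$ and would overlap $a$. Since $a$ contains the splitting point, $x_a$ comes after all old entries in the list for the left child, and $y_a$ comes before all old entries in the list for the right child. The new entries all belong to the group $G_I$, so they add at most one break to each list.

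We choose the splitting points as follows. At a node of even depth, we mark a point between the two entries of every break, avoiding the endpoints of items, and give the mark the weight of the page. We split at a weighted median of the marks, or anywhere if there are none. The old breaks that survive in a child have their marks strictly on one side of the median, so their weight is at most $\Phi(I)/2$. At a node of odd depth, we split at a median of the pillars in the node. For a child $I'$ of $I$, we thus have
$$\Phi(I')\leq\begin{cases}\Phi(I)/2+k&\mbox{if $I$ has even depth,}\\ \Phi(I)+k&\mbox{if $I$ has odd depth.}\end{cases}$$
Since $\Phi(S)=0$, induction gives $\Phi\leq4k$ at even depths and $\Phi\leq3k$ at odd depths. The number of pillars is halved at every second level, so the tree has depth at most $L=2\lfloor\log p\rfloor+2$.

The descendants of a node $A$ define hierarchies of depth $L$ on the left and on the right endpoints of $G_A$, where a leaf is repeated at the levels below it. We apply Lemma~\ref{lem:round} to every group, and we let $\Delta=O(L^3k^{2/3})$ denote its error term. For every proper descendant $I$ of $A$, at most $f_A(I)+\Delta$ chains of $G_A$ touch $I$. All chains of $G_A$ touch the left child of $A$, so there are at most $k+\Delta$ of them.

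We color the groups from the root down. The chains of $G_I$ get distinct colors, which also differ from the colors of all chains of ancestor groups that touch $I$. The coloring is proper: items in unrelated nodes are disjoint, and an item of an ancestor group that overlaps an item of $G_I$ touches $I$. A node that is not a leaf has at most $L-1$ proper ancestors. By~(\ref{eq:sum}), it is enough to have
$$\left(k+4k+(L-1)\Delta\right)+(k+\Delta)=6k+O(L^4k^{2/3})$$
colors.
\end{proof}

We fix $c_0$ in~(\ref{eq:parameters}) such that Lemma~\ref{lem:tree} uses at most $K$ colors whenever $k\geq2$ and $p\leq k^6$.

If we put a pillar in every item, Lemma~\ref{lem:tree} already colors the whole instance with $6k+O(k^{2/3}\log^4(2n))$ colors. The next two lemmas remove the dependence on $n$.

\subsection{Keeping the Number of Pillars Small}

\begin{lemma}\label{lem:align}
A proper coloring of the set $F$ of a phase can be turned into an aligned proper coloring in polynomial time without using new colors.
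\end{lemma}

\begin{proof}
Consider the forest of the coloring of $F$. An item nested between two items of a cell belongs to that cell. So if $a\supset a'$ are consecutive in a piece, then $a$ is the parent of $a'$. Moreover, $a'$ is the only child of $a$. Any other child would lie in $[x_a,x_{a'}]$ or in $[y_{a'},y_a]$, and neither interval contains a pillar.

For each cell, let $U$ be the set of items that are not the smallest in their piece, and let $V$ be the set of items that are not the largest in their piece. The parent relation is a bijection $\sigma:U\rightarrow V$ in which $a$ strictly contains $\sigma(a)$ for all $a\in U$. Among all bijections with this property, we compute one that maximizes
\begin{equation}\label{eq:objective}
\sum_{a\in U}y_a\,x_{\sigma(a)}\enspace .
\end{equation}
This is a weighted bipartite matching problem. We make $\sigma(a)$ the new child of $a$.

When this has been done in all cells, we have a forest with the same roots. The children of each item are still contained in it and pairwise disjoint. Giving every item the color of its root is therefore a proper coloring. Two items of the same color in a cell intersect, so one is an ancestor of the other, and the path between them stays in the cell. The consecutive pairs of the new pieces are thus exactly the pairs $(a,\sigma(a))$.

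Suppose that $a'=\sigma(a)$ and $b'=\sigma(b)$ satisfy~(\ref{eq:aligned}). Then $b\supset a'$. We also have $a\supset b'$, since $x_a<x_{a'}<x_{b'}$ and $y_{b'}<y_b<y_a$. Exchanging the two children increases~(\ref{eq:objective}) by $(y_a-y_b)(x_{b'}-x_{a'})>0$, which is a contradiction.
\end{proof}

When Phase($S$) is called, we use the term {\em old pieces} for the pieces made by its ancestors in the recursion. They contain all colored items that touch $S$, since every other earlier phase works on an interval disjoint from $S$. An item of an old piece has at most one endpoint in $S$.

\begin{lemma}\label{lem:pillars}
Suppose that the colorings of the earlier phases are aligned, that at most $d=113k^2$ old pieces touch $S$, and that some item is inside $S$. In polynomial time, we can place at most $k^6$ pillars in $S$ such that
\begin{enumerate}
\item some item inside $S$ contains a pillar,
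\item every segment is touched by at most $k+1$ old pieces, and
\item every segment is joined to at most $16k$ other segments of the phase.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with condition 2. Call an endpoint in $S$ of an item of an old piece a {\em pin}, and call the other endpoint of the item its {\em far end}. Order $\mathbb R\setminus S$ by taking first the numbers to the right of $S$ and then the numbers to the left of $S$, both in increasing order. Two items with pins overlap if and only if their pins and their far ends are in the same order.

For each old piece touching $S$, we put pillars immediately before and after its first pin and its last pin. This takes at most $4d$ pillars. A resulting interval that contains only one pin satisfies condition 2. Let $Q$ be any other resulting interval. Every old piece touching $Q$ has pins on both sides of $Q$. For such a piece $A$ and $u\in Q$, let $\psi_A(u)$ be the far end belonging to the last pin of $A$ at or before $u$.

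We claim that the order of $\psi_A(u)$ and $\psi_B(u)$ does not depend on $u\in Q$. An old cell touching $S$ is defined by one segment that contains $S$ and one sibling of that segment in the recursion. These siblings are disjoint for different cells, and they contain the far ends. This proves the claim when $A$ and $B$ are in different cells. Assume that they are in the same cell. If the pins are left endpoints, the order can change only as follows, up to exchanging the names of the pieces: $\psi_A$ moves from $y_a$ to $y_{a'}$ at a pin $x_{a'}$ between consecutive pins $x_b$ and $x_{b'}$ of $B$, and $y_{a'}<y_b<y_a$. If the pins are right endpoints, it can change only as follows: $\psi_B$ moves from $x_{b'}$ to $x_b$ at a pin $y_b$ between consecutive pins $y_{a'}$ and $y_a$ of $A$, and $x_b<x_{a'}<x_{b'}$. Both situations are instances of~(\ref{eq:aligned}), so the claim holds. We number the pieces touching $Q$ according to this fixed order.

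Scan $Q$ from left to right. Whenever $k+1$ different old pieces have been seen since the last pillar, place a pillar immediately after the current pin. Let $Q_1,\ldots,Q_r$ be the intervals completed in this way. Form a $0/1$ matrix with $r$ rows and at most $d$ columns, with a $1$ in position $(i,j)$ if piece $j$ touches $Q_i$. It has $(k+1)r$ ones.

Suppose that a diagonal, meaning a set of positions with $j-i$ constant, has $s$ ones. These give pieces $A_1<\cdots<A_s$ touching intervals $Q_{i_1},\ldots,Q_{i_s}$ with $i_1<\cdots<i_s$. Let $u_s$ be a pin of $A_s$ in $Q_{i_s}$. For $j=s-1,\ldots,1$, let $u_j$ be the last pin of $A_j$ before $u_{j+1}$. By induction, $u_j$ exists, is in $Q$, and is not to the left of $Q_{i_j}$. We have
$$\psi_{A_j}(u_j)=\psi_{A_j}(u_{j+1})<\psi_{A_{j+1}}(u_{j+1})\enspace .$$
The items with pins $u_1<\cdots<u_s$ thus have increasing far ends and overlap pairwise, so $s\leq k$. There are fewer than $r+d$ diagonals. Hence $(k+1)r\leq k(r+d)$, that is, $r\leq kd$.

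We do this for every $Q$, and we add one pillar for condition 1. Conditions 1 and 2 now hold, and more pillars cannot destroy them. The number $N$ of segments satisfies
$$N\leq 4d+(4d+1)kd+2\leq10kd^2\enspace .$$

For condition 3, we repeat the following step. If a segment is joined to more than $16k$ others, we split it into two segments that are each joined to at least $8k$ others. Such a pillar is found by scanning the segment until $8k$ neighbors have been seen. A split never decreases the number of neighbors of another segment. After $s$ splits, at least $s$ of the $N+s$ segments therefore have $8k$ or more neighbors, so at least $4ks$ pairs are joined.

On the other hand, the pairs joined by the items of a single page form an outerplanar graph on the segments, which has at most $2(N+s)$ edges. Every joined pair occurs in pages of total weight at least $1$. Hence $4ks\leq2k(N+s)$, and $s\leq N$. The process ends with at most $20kd^2=20\cdot113^2k^5\leq k^6$ segments.
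\end{proof}

\subsection{The Capacity and the Main Theorem}

\begin{lemma}\label{lem:capacity}
From a proper coloring of $\mathcal I$ with $M$ colors, we can compute in polynomial time a solution of $h$-OVERLAP-COLORING with at most $\omega'/h+M$ colors.
\end{lemma}

\begin{proof}
There is nothing to do for $h=\infty$. Otherwise, call an item a {\em bottom} if its depth in the forest of the coloring is divisible by $h$, where roots have depth $0$. If $g$ items of one color contain a point, they form a path from a root, so $\lceil g/h\rceil$ of them are bottoms. No point is therefore in more than $\omega'/h+M$ bottoms. Greedy coloring from left to right gives intersecting bottoms different colors and uses at most this many colors.

Every other item gets the new color of its nearest ancestor that is a bottom. The items attached to one bottom are contained in it and do not overlap, and at most $h$ of them, counting the bottom, contain any given point. Bottoms with the same new color are disjoint, so the coloring is a solution.
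\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
We show by induction that two statements hold whenever Phase($S$) is called: at most $113k^2$ old pieces touch $S$, and these pieces have at most $K+k+1$ different colors. Both are trivial for the first call.

Assume that they hold for $S$. By the first statement, Lemma~\ref{lem:pillars} applies in Step B. By the second statement, $K$ of the $2K+k+1$ colors are available in Step C, and by Lemma~\ref{lem:tree}, they suffice. Step D makes the coloring of the phase aligned. A segment $S'$ is then touched by at most $k+1$ pieces from earlier phases and by at most $16k$ cells of this phase, each with at most $K\leq7k$ pieces. This gives at most $k+1+112k^2\leq113k^2$ pieces with at most $k+1+K$ colors, so the statements hold for $S'$.

Every phase that passes Step A colors at least one item. There are thus at most $n$ such phases, and all items are colored in polynomial time. If two overlapping items are colored in the same phase, their colors differ. If they are colored in different phases, then one phase is an ancestor of the other, and the earlier item touches the interval of the later phase. Its color is then excluded in Step C. The coloring is therefore proper, and it uses at most
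$$2K+k+1=13k+O(k^{2/3}\log^4k)$$
colors. Since $\chi_f\geq1$ and $k\leq\chi_f+k_0$, Lemma~\ref{lem:capacity} gives~(\ref{eq:main}). Finally,~(\ref{eq:ratio}) follows from $\omega'/h\leq\chi_h$ and $\chi_f\leq\chi_h$, and its right-hand side is bounded by an absolute constant.
\end{proof}

\section{Hardness for Small Capacities}\label{sec:hard}

We reduce from the problem of deciding whether a set of arcs of a circle can be colored with $k$ colors such that intersecting arcs get different colors. This problem is NP-complete when $k$ is part of the input~\cite{GJMP}. We cut the circle open, as is done for precoloring extension in interval graphs~\cite{BHT}, and use long items to tie the two ends together.

\begin{proof}[Proof (Theorem~\ref{thm:hard})]
Membership in NP is clear. We may assume that the arcs have distinct endpoints, that none is the whole circle, and that $k$ is at most the number of arcs. Pick a point that is not an endpoint. If more than $k$ arcs contain it, the answer is no. Otherwise, add very short arcs around it until exactly $k$ arcs $A_1,\ldots,A_k$ contain it. This does not affect $k$-colorability.

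Cut the circle at the point and identify it with $[0,1]$. The arc $A_i$ becomes two disjoint intervals $[0,s_i]$ and $[e_i,1]$. Every other arc becomes an interval in $(0,1)$, which we keep as an item. For $1\leq i\leq k$, we add the items
$$L_i=[-i,\,s_i]\enspace ,\qquad R_i=[e_i,\,k+2-i]\enspace ,$$
$$W_{i,r}=\left[-i-\tfrac rh,\ k+2-i+\tfrac rh\right]\qquad(1\leq r\leq h-1)\enspace .$$

Suppose that the arcs have a $k$-coloring, and name the colors such that $A_i$ has color $i$. Give color $i$ to $L_i$, $R_i$, and all $W_{i,r}$. Each color then consists of $h-1$ nested items and some pairwise disjoint items contained in them, so $\chi_h\leq k$.

Conversely, consider a solution with $k$ colors. The items $W_{i,r}$ and $W_{j,r'}$ overlap for $i\neq j$, so we can name the colors such that all $W_{i,r}$ have color $i$. These items contain $[0,1]$. Each point of $[0,1]$ is therefore in at most one further item of each color. In particular, the items $L_i$ have distinct colors, and so do the items $R_i$. The item $L_i$ overlaps $W_{j,1}$ for all $j<i$, so its color is at least $i$. The item $R_i$ overlaps $W_{j,1}$ for all $j>i$, so its color is at most $i$. It follows that $L_i$ and $R_i$ both have color $i$. Giving this color to $A_i$ yields a $k$-coloring of the arcs.
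\end{proof}

\section*{Conclusion}

Offline stacking is NP-hard for every fixed capacity $h\geq2$, but it can be approximated within a single constant factor for all instances and all capacities. In particular, the chromatic number of a circle graph is within a constant factor of its fractional chromatic number.

The factor $14$ is asymptotic. For small optima, our analysis gives a much larger constant, and we do not claim that the algorithm is practical. We have not tried to optimize the constants. The best possible approximation ratio and the largest possible value of $\chi_\infty/\chi_f$ remain to be determined.

\begin{thebibliography}{99}

\bibitem{Ageev} A.~A. Ageev. A triangle-free circle graph with chromatic number 5. {\em Discrete Mathematics}, 152:295--298, 1996.

\bibitem{AFK} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. {\em Mathematical Programming}, 92:1--36, 2002.

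\bibitem{Avriel} M.~Avriel, M.~Penn, and N.~Shpirer. Container ship stowage problem: complexity and connection to the coloring of circle graphs. {\em Discrete Applied Mathematics}, 103:271--279, 2000.

\bibitem{BHT} M.~Bir\'o, M.~Hujter, and Zs.~Tuza. Precoloring extension. I. Interval graphs. {\em Discrete Mathematics}, 100:267--279, 1992.

\bibitem{Cerny} J.~\v{C}ern\'y. Coloring circle graphs. {\em Electronic Notes in Discrete Mathematics}, 29:457--461, 2007.

\bibitem{Cornelsen} S.~Cornelsen and G.~Di~Stefano. Track assignment. {\em Journal of Discrete Algorithms}, 5(2):250--261, 2007.

\bibitem{Davies} J.~Davies. Improved bounds for colouring circle graphs. {\em Proceedings of the American Mathematical Society}, 150(12):5121--5135, 2022.

\bibitem{DM} J.~Davies and R.~McCarty. Circle graphs are quadratically $\chi$-bounded. {\em Bulletin of the London Mathematical Society}, 53(3):673--679, 2021.

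\bibitem{Demange} M.~Demange, G.~Di~Stefano, and B.~Leroy-Beaulieu. On the online track assignment problem. {\em Discrete Applied Mathematics}, 160:1072--1093, 2012.

\bibitem{DO} M.~Demange and M.~Olsen. A note on online colouring problems in overlap graphs and their complements. In {\em WALCOM 2018}, LNCS 10755, pages 144--155. Springer, 2018.

\bibitem{EvenItai} S.~Even and A.~Itai. Queues, stacks and graphs. In {\em Theory of Machines and Computations}, pages 71--86. Academic Press, 1971.

\bibitem{GJMP} M.~R. Garey, D.~S. Johnson, G.~L. Miller, and C.~H. Papadimitriou. The complexity of coloring circular arcs and chords. {\em SIAM Journal on Algebraic and Discrete Methods}, 1(2):216--227, 1980.

\bibitem{Gavril} F.~Gavril. Algorithms for a maximum clique and a maximum independent set of a circle graph. {\em Networks}, 3:261--273, 1973.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

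\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Jansen} K.~Jansen. The mutual exclusion scheduling problem for permutation and comparability graphs. {\em Information and Computation}, 180(2):71--81, 2003.

\bibitem{Kostochka} A.~V. Kostochka. On upper bounds for the chromatic numbers of graphs (in Russian). {\em Trudy Instituta Matematiki}, 10:204--226, 1988.

\bibitem{Olsen26} M.~Olsen. Online stacking with a few load/unload points. arXiv:2606.21376, 2026.

\bibitem{OG} M.~Olsen and A.~Gross. An asymptotically optimal algorithm for online stacking. arXiv:2006.05740, 2020. Journal version with L.~N. Andersen in {\em Mathematical Methods of Operations Research}, 97(2):161--178, 2023.

\bibitem{Raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. {\em Journal of Computer and System Sciences}, 37(2):130--143, 1988.

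\bibitem{Spinrad} J.~Spinrad. Recognition of circle graphs. {\em Journal of Algorithms}, 16(2):264--282, 1994.

\bibitem{TM} M.~Tanaka and T.~Matsui. New formulation for coloring circle graphs and its application to capacitated stowage stack minimization. arXiv:2102.00691, 2021.

\bibitem{Tierney} K.~Tierney, D.~Pacino, and R.~M. Jensen. On the complexity of container stowage planning problems. {\em Discrete Applied Mathematics}, 169:225--230, 2014.

\bibitem{Unger} W.~Unger. On the $k$-colouring of circle-graphs. In {\em STACS 88}, LNCS 294, pages 61--72. Springer, 1988.

\end{thebibliography}

\end{document}
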